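# Recurrence with multiphase affine level mappings has no sound decidable extension for CLP(ℝ)

Claude

*Autonomous unpublished manuscript*

*Technical note*

**Abstract.** A multiphase affine level mapping is a tuple, of any length, of affine level mappings that take turns in bounding the recursion. We construct a family of one-rule programs, with affine updates, fixed arity and two body atoms, on which termination is undecidable and equivalent to the existence of such a tuple. Hence no decidable class of terminating programs contains all programs with affine updates that have such a tuple. With two rules, the same holds for level mappings that are maxima of finitely many affine functions.

**Keywords:** constraint logic programming – termination – multiphase ranking functions – undecidability

## 1 Introduction

Termination of programs with linear constraints is undecidable. An automatic prover can therefore be complete only relative to some class of termination arguments, and one would like to know how large that class can be.

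Mesnard and Serebrenik (2008) asked for decidable classes of terminating constraint logic programs, with no restriction on branching. They showed that the CLP(ℝ) programs that are recurrent with an affine level mapping form such a class. A natural next step is to use several affine level mappings in succession: the first decreases until it is negative, then the second decreases, and so on. These are the multiphase ranking functions of Leike and Heizmann (2015). They are now well understood for a single binary rule. Ben-Amram and Genaim (2017) asked what happens when there is branching.

There are two questions here. The first is whether the existence of a multiphase level mapping is decidable. The second is whether *some* sound test that always halts accepts every program that has one. Such a test may unfold the program, infer invariants, or reason in some unrelated way. A negative answer to the first question would leave the second open, and it is the second that limits what a prover can achieve.

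We answer the second question negatively. We build programs consisting of one rule, with affine updates and two body atoms, that have a multiphase affine level mapping when a given machine halts, and an infinite derivation when it does not. Every class of terminating programs that contains the multiphase ones of this shape is therefore undecidable. The result holds over ℝ, ℚ, their non-negative parts, and ℕ. Two body atoms are necessary, and so is the absence of a bound on the number of phases.

Section 2 fixes the terminology. Section 3 proves the main result and its analogue for maxima of affine functions. Section 4 compares them with earlier work, and Section 5 concludes.

## 2 Preliminaries

We use the setting of Mesnard and Serebrenik (2008). The constraint domain $\mathbb C$ is one of $\mathbb R,\mathbb R^+,\mathbb Q,\mathbb Q^+,\mathbb N$, where the superscript $+$ means non-negative. A program is *terminating* if all derivations from ground queries are finite, whatever the selection rule.

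An *affine-update program* is a finite set of rules
$$p(\tilde x)\leftarrow G(\tilde x),\ q_1(F_1(\tilde x)),\dots,q_n(F_n(\tilde x)).$$
The guard $G$ is a conjunction of non-strict linear inequalities, the $F_i$ are affine maps, and all coefficients are integers. The notation abbreviates a flat rule with equations $\tilde y_i=F_i(\tilde x)$.

If $A\leftarrow B_1,\dots,B_n$ is a ground instance of a rule over $\mathbb C$, each pair $A\to B_i$ is a *call*. A *chain* is a sequence of consecutive calls. A *level mapping* $f$ assigns a real number to every ground atom. It is *affine* if, for each predicate, it is an affine function of the arguments. A program is *recurrent* with respect to $f$ if $f(A)\ge f(B)+1$ and $f(B)\ge0$ for every call $A\to B$.

The following is a simple case of the characterization of termination due to Bezem (1993).

**Lemma 1.** *An affine-update program is terminating if and only if it has no infinite chain.*

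*Proof.* Selecting the atoms of an infinite chain in turn gives an infinite derivation. Conversely, suppose that there is no infinite chain. A ground atom makes finitely many calls, so by König's lemma its tree of calls has finite height. In a derivation from a ground query, the equations determine the arguments of all atoms. Each step that does not fail replaces an atom by finitely many atoms of smaller height, so the derivation is finite. ∎

Our reductions start from a *queue machine*. It has a finite set of states, including an initial state $q_0$ and a state $h$. Its queue initially holds a non-empty binary word $s$. At each step the machine removes the first bit. Depending on that bit and on its state, it then appends a *non-empty* binary word and changes state. The queue never empties, so the bits removed form an infinite word $T_s$. Let $\mathit{Halt}$ be the set of inputs on which the machine visits $h$.

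We fix a queue machine for which $\mathit{Halt}$ is undecidable. The usual simulation of a universal Turing machine provides one. The queue holds a configuration, with the state attached to the scanned cell, and a separator. Symbols are coded by blocks of bits of equal length. The control remembers the last three symbols read. While reading the next block, it writes the new content of the middle symbol, one bit per step. A separator is written with a fresh blank on each side, three bits per step. The control enters $h$ after reading a cell that carries the halting state.

## 3 Multiphase-recurrent programs

**Definition 1.** A tuple $(f_1,\dots,f_k)$ of affine level mappings is a *multiphase affine level mapping* for $P$ if every call $A\to B$ has an index $i$ such that
$$f_i(A)\ge0\qquad\text{and}\qquad f_j(A)\ge f_j(B)+1\quad\text{for all }j\le i.$$
An affine-update program is *multiphase-recurrent* if it has such a tuple, for some $k$.

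Taking the least such $i$ gives the form used by Ben-Amram and Genaim (2017). Recurrence with an affine level mapping gives a tuple of length one.

Multiphase-recurrent programs terminate. Along an infinite chain, $f_1$ would decrease at every call and would eventually stay negative. The same would then happen to $f_2$, and so on, until no index was available.

**Example 1.** The CLP(ℝ) program
$$p(x,y)\leftarrow x\ge0,\ p(x+y,\,y-1),\ p(x+y,\,y-2)$$
has the multiphase affine level mapping $(y+1,\ x)$. It is not recurrent with a single affine level mapping. Non-negativity would force the coefficient of $y$ to vanish, and calls with $y=0$ leave $x$ unchanged.

Our main result is the following.

**Theorem 1.** *From a non-empty binary word $s$ one can compute an affine-update program $P_s$, with one rule, two body atoms and an arity independent of $s$, such that over each of $\mathbb R,\mathbb R^+,\mathbb Q,\mathbb Q^+,\mathbb N$ the following are equivalent:*

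1. *$s\in\mathit{Halt}$;*
2. *$P_s$ is multiphase-recurrent;*
3. *$P_s$ is terminating.*

We begin by representing the queue machine by two contractions. Distances are taken in the maximum norm, and $\theta=2^{-16}$. For a binary word $w=w_1\cdots w_\ell$ we write $g_w=g_{w_1}\circ\dots\circ g_{w_\ell}$.

**Lemma 2.** *There are a dimension $d$ and affine maps $g_0,g_1$ of $\mathbb R^d$, with non-negative rational coefficients, that send $I=[0,1]^d$ into itself and multiply distances by at most $\theta$. Moreover, from $s$ one can compute a rational affine function $\pi_s$ with the following properties.*

1. *If $s\in\mathit{Halt}$, there is $\epsilon>0$ such that $\pi_s\circ g_w\ge2\epsilon$ on $I$ for all sufficiently long $w$.*
2. *If $s\notin\mathit{Halt}$, there is $\Lambda$ such that, for every $\ell$, some word $w$ of length $\ell$ satisfies $\pi_s\circ g_w\le\Lambda\theta^\ell$ on $I$.*

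*Proof.* Let $\lambda=2^{-18}$. For a finite or infinite binary word $\omega$, put $[\omega]=\sum_{i\ge1}\omega_i\lambda^i$. This encoding is injective on infinite words.

Feed an arbitrary infinite word $\omega$ to the finite control, started in state $q$. Let $\mathrm{out}_q(\omega)$ be the infinite word that it writes. Let $\chi_q(\omega)$ be the word whose $i$-th bit is $1$ exactly when the control reads $\omega_i$ in state $h$. We call the functions
$$U(\omega)=[\omega],\qquad V_q(\omega)=[\mathrm{out}_q(\omega)],\qquad H_q(\omega)=[\chi_q(\omega)]$$
*basic*. For each basic function $X$ and each bit $a$, there are a non-empty word $o$ and a basic function $X'$ such that, for all $\omega$,
$$X(a\omega)=[o]+\lambda^{|o|}X'(\omega).$$
Here $[o]+\lambda^{|o|}\le1$ and $\lambda^{|o|}\le\lambda$.

Let $Z(\omega)\in I$ list the basic functions and all products of two of them, squares included. The identities above and their pairwise products define affine maps $g_a$ with $Z(a\omega)=g_a(Z(\omega))$. In each coordinate the coefficients are non-negative and sum to at most $1$, and the non-constant ones sum to at most $3\lambda\le\theta$. This proves the claims about $g_0$ and $g_1$. It also shows that $Z$ is continuous on the compact space of infinite words.

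Expanding the square in
$$\pi_s(Z(\omega))=\bigl(U(\omega)-[s]-\lambda^{|s|}V_{q_0}(\omega)\bigr)^2+H_{q_0}(\omega)$$
defines a rational affine function $\pi_s$. The square vanishes exactly when $\omega=s\,\mathrm{out}_{q_0}(\omega)$. The word $T_s$ solves this equation. It is the only solution, because the first $j$ bits of $\omega$ determine the first $j+1$ bits of the right-hand side. Hence $\pi_s\circ Z\ge0$, with equality at $\omega$ exactly when $\omega=T_s$ and $s\notin\mathit{Halt}$.

Let $\Lambda$ be a Lipschitz constant of $\pi_s$. For all $z\in I$ and all $w,\omega$,
$$\bigl|\pi_s(g_w(z))-\pi_s(Z(w\omega))\bigr|\le\Lambda\theta^{|w|}.$$
If $s\in\mathit{Halt}$, then $\pi_s\circ Z$ has a positive minimum, which gives the first property. Otherwise, the prefixes of $T_s$ give the second. ∎

We now make these maps linear and add one coordinate. Consider the cone
$$K=\{(m,z,b)\in\mathbb R\times\mathbb R^d\times\mathbb R\ :\ 0\le z_i\le m\text{ for all }i,\ \ 0\le b\le m\}.$$
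A vector $x=(m,z,b)\in K$ has *mass* $m(x)=m$. If $x\neq0$, it also has a *position* $\hat x=z/m\in I$ and a *bonus* $\beta(x)=b/m\in[0,1]$. The formulas
$$M_ax=c\,\bigl(m,\ m\,g_a(z/m),\ b/2\bigr),\qquad \varphi x=c_s\bigl(b-m\,\pi_s(z/m)\bigr)$$
are linear in $x$. We choose integers $c\ge4$ and $c_s\ge1$ so that the matrices $M_0,M_1$ have entries in $\mathbb N$ and the row vector $\varphi$ has entries in $\mathbb Z$. Only $\varphi$ depends on $s$.

Thus $M_a$ preserves $K$, multiplies the mass by $c$, applies $g_a$ to the position and halves the bonus. For non-zero $x\in K$,
$$\varphi x=c_s\,m(x)\bigl(\beta(x)-\pi_s(\hat x)\bigr).\tag{1}$$
Write $M_w=M_{w_1}\cdots M_{w_\ell}$. If $s\in\mathit{Halt}$, then (1) and Lemma 2 give $\epsilon>0$ and $L\ge1$ such that
$$\varphi M_wx\le-\epsilon\,m(M_wx)\qquad\text{for all }x\in K\text{ and }|w|\ge L.\tag{2}$$
Finally, the contraction $g_0$ has a unique fixed point $z^*\in I$, which is rational. Let $e$ be a positive multiple of $(1,z^*,0)$ with integer entries. Then $e\in K$ and $M_0e=ce$.

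The program $P_s$ has one scalar argument $u$ and three vector arguments $x,y_0,y_1$:
$$\begin{aligned}
p(u,x,y_0,y_1)\leftarrow\ &u\ge0,\ \ x\in K,\ \ y_0\in K,\ \ y_1\in K,\\
&p(u+\varphi x,\ \ x+e,\ \ y_0+x+e,\ \ y_1+y_0+e),\\
&p(u+\varphi x,\ \ x+M_0y_0+M_1y_1+e,\ \ y_0+e,\ \ y_1+e).
\end{aligned}$$
We refer to $y_0,y_1$ as the *buffers*. A call to the first body atom is a *load*, and a call to the second is a *store*.

The buffers resolve a conflict. The decrease of an affine function depends on the *increment* made by a call, whereas a derivation is made of *states*. If a call replaced $x$ by $M_ax$, the states would follow the machine but the increments would not. If it added $M_ax$ to $x$, the reverse would hold. In $P_s$ the increments follow the machine exactly, and long runs of stores let the states follow it with any required precision. The next two lemmas treat increments and states in turn.

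**Lemma 3.** *If $s\in\mathit{Halt}$, then $P_s$ is multiphase-recurrent over each of the five domains.*

*Proof.* It suffices to work over $\mathbb R$. Let $\psi_w=\varphi M_w$, and take $L$ from (2). For every word $w$ we have $c^L\psi_we=\varphi M_wM_0^Le<0$. Since $\psi_we$ is an integer, $\psi_we\le-1$.

List the words of length less than $L$ in order of non-increasing length, ending with the empty word. For each word $w$ take the three components
$$\psi_wx+1,\qquad\psi_wy_0+1,\qquad\psi_wy_1+1,$$
in this order. Append $u$ as the last component. A call changes the components by the following amounts.

| component | load | store |
|---|---|---|
| $\psi_wx+1$ | $\psi_we$ | $\psi_we+\psi_{w0}y_0+\psi_{w1}y_1$ |
| $\psi_wy_0+1$ | $\psi_we+\psi_wx$ | $\psi_we$ |
| $\psi_wy_1+1$ | $\psi_we+\psi_wy_0$ | $\psi_we$ |
| $u$ | $\varphi x$ | $\varphi x$ |

Each non-constant term in a change is of one of two kinds. Either it is an earlier component minus $1$, or it is indexed by a word of length $L$. Terms of the second kind are non-positive, by (2) and the guard.

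Given a call, let $i$ be the index of the first component that is non-negative at the caller. It exists because $u\ge0$. For each $j\le i$, all components before the $j$-th are negative. The table then shows that the $j$-th component decreases by at least $1$. ∎

For the converse we must construct an infinite chain. Loads and stores keep $x,y_0,y_1$ in $K$, so only the guard $u\ge0$ can fail. We disregard that guard for the moment.

A *round* with letter $a\in\{0,1\}$, precision $N$ and duration $n$ consists of $j$ loads followed by $n$ stores. If $a=0$, we take $j=1$ and put $\kappa=1$. If $a=1$, we take $j=N$ and put $\kappa=\binom N2$.

**Lemma 4.** *There are constants $C_0$ and $N_0$ with the following property. Suppose that a round with $n\ge N\ge N_0$ starts from $x,y_0,y_1\in K$, where*
$$r=m(x)\ge\max(N^4,nN),\qquad m(y_0)+m(y_1)\le r/N.$$
*Put $v=\kappa M_ax$, and let $x_t$ be the first vector argument after the loads and $t$ stores. Then:*

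1. *for $0\le t\le n$, we have $x_t=tv+\rho_t$ with $\rho_t\in K$ and $m(\rho_t)\le2r+C_0\,t\,m(v)/N$;*
2. *$nr\le m(x_n)\le cN^2nr$, $\ \|\hat x_n-g_a(\hat x)\|\le(C_0+2)/N$, and $\beta(x_n)\ge\beta(x)/4$;*
3. *at the end of the round, the buffers have total mass at most $m(x_n)/n$.*

*Proof.* First omit all occurrences of $e$. After the loads the buffers are
$$y_0'=y_0+jx,\qquad y_1'=y_1+jy_0+\tbinom j2x,$$
and $x_t=x+t(M_0y_0'+M_1y_1')$. The vector in parentheses is $v$ plus a remainder in $K$. The old buffers contribute mass at most $c(j+1)r/N$ to this remainder. If $a=1$, the term $jM_0x$ contributes a further $cNr$. Since $m(v)=c\kappa r$, the remainder has mass $O(m(v)/N)$ for both letters.

By linearity, restoring $e$ adds the vectors that the same calls would produce from $x=y_0=y_1=0$. These lie in $K$. Their mass in the buffers is always $O(N^3+n)=O(r/N)$. Their mass in the first vector argument is $O(N)$ after the loads, which is at most $r$ for large $N$. It grows by $O(r/N)$ with each store. As $r\le m(v)$, this proves the first claim.

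Since $n\ge N$, it follows that $m(\rho_n)\le(C_0+2)\,m(nv)/N$. This is at most $m(nv)$ for large $N$. The position and bonus of a sum are the mass-weighted averages of those of its terms. The vector $nv$ has mass $c\kappa nr$, position $g_a(\hat x)$ and bonus $\beta(x)/2$. This proves the second claim.

Finally, for large $N$ the buffers end with total mass at most
$$\Bigl(j+\tbinom j2\Bigr)r+(j+1)r/N+O(r/N)\le4\kappa r\le m(v)\le m(x_n)/n.\qquad∎$$

Ordinary rounds may lower $u$. A round of great duration $n$ in a direction where $\varphi$ is positive makes up for this: it raises $u$ in proportion to $n^2$, and the mass only in proportion to $n$.

**Lemma 5.** *If $s\notin\mathit{Halt}$, then $P_s$ has an infinite chain over $\mathbb N$.*

*Proof.* Put $\ell_i=\lceil(6/5)^i\rceil$ and $N_i=2^{16\ell_i}$ for $i\ge1$. Consider an atom with arguments in $\mathbb N$ and $x,y_0,y_1\in K$, and let $r=m(x)$. We say that it is *$i$-ready* if
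$$r\ge2^{(3/2)^i},\qquad m(y_0)+m(y_1)\le r/N_i,\qquad\beta(x)\ge2^{-12\ell_i},\qquad u\ge r^{5/4}.\tag{3}$$
Such atoms exist for every $i$: take $r$ large, $x=(r,0,r)$, $y_0=y_1=0$ and $u=r^2$. It is therefore enough to show that, for all large $i$, a non-empty chain leads from any $i$-ready atom to an $(i+1)$-ready atom.

Below, $s$ is fixed. Asymptotic estimates refer to $i\to\infty$ and are uniform over $i$-ready atoms. Write $\ell=\ell_i$ and $N=N_i=\theta^{-\ell}$. Since $(6/5)^2<3/2$,
$$N^\ell=2^{16\ell^2}=r^{o(1)}.\tag{4}$$
We shall also use that $|\varphi\rho|=O(m(\rho))$ for $\rho\in K$.

Let $w$ be the word of length $\ell$ given by the second part of Lemma 2. Perform $\ell$ rounds of precision $N$, with letters $w_\ell,\dots,w_1$ in this order. All have duration $N$, except the last, which has duration $n=\lceil\sqrt r\,\rceil$. Lemma 4 applies to each round. Indeed, the mass never decreases, the conditions on sizes follow from (4), and each round passes the condition on the buffers to the next.

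*Before the stores of the last round.* Each earlier round multiplies the mass by at most $cN^3$. By (4), the mass stays at most $r^{1+o(1)}$, and there are $r^{o(1)}$ calls. So $u$ loses at most $r^{1+o(1)}$ in total.

*The stores of the last round.* Let $v$ and $x_t$ be as in Lemma 4 for this round. Each earlier round introduces an error $O(1/N)$ in the position, and the maps $g_a$ contract the previous errors. Hence $\hat v$ is within $O(1/N)$ of $g_w(\hat x)$, where $x$ is the vector in (3). Therefore
$$\pi_s(\hat v)\le\Lambda\theta^\ell+O(1/N)=O(2^{-16\ell}),\qquad\beta(v)\ge4^{-\ell}\beta(x)\ge2^{-14\ell}.$$
By (1) and the first part of Lemma 4, there is $D=r^{1+o(1)}$ such that, for $0\le t\le n$,
$$\varphi x_t\ \ge\ t\,m(v)\bigl(2^{-14\ell}-O(2^{-16\ell})\bigr)-D\ \ge\ tr/N-D.$$
This bound is negative only when $t<DN/r=r^{o(1)}$. So these stores also cost $u$ at most $r^{1+o(1)}$. Since $u$ started at $r^{5/4}$ or more, it stays non-negative throughout, and all the calls exist over $\mathbb N$. Its final value $u'$ satisfies
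$$u'\ \ge\ \tbinom n2\,r/N-nD\ =\ r^{2-o(1)}.$$

*The final atom.* By Lemma 4, its mass $r'$ lies between $r^{3/2}$ and $r^{3/2+o(1)}$. For large $i$, the four conditions (3) hold with $i+1$ in place of $i$:

- $r'\ge r^{3/2}\ge2^{(3/2)^{i+1}}$;
- the buffers have total mass at most $r'/n\le r'/N_{i+1}$, because $N_{i+1}=r^{o(1)}$;
- the bonus is at least $2^{-14\ell_i}\ge2^{-12\ell_{i+1}}$, because $14<12\cdot6/5$;
- $(r')^{5/4}\le r^{15/8+o(1)}\le u'$. ∎

*Proof of Theorem 1.* Lemma 3 shows that statement 1 implies statement 2. We saw after Definition 1 that 2 implies 3. A chain over $\mathbb N$ is a chain over all five domains, so Lemmas 1 and 5 show that 3 implies 1. ∎

Since the same programs separate multiphase recurrence from non-termination, the theorem applies to every criterion that lies between multiphase recurrence and termination.

**Theorem 2.** *Fix one of the five domains.*

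1. *Let $\mathcal X$ be a class of terminating programs that contains all multiphase-recurrent programs with one rule and two body atoms. Then membership in $\mathcal X$ is undecidable.*
2. *Suppose that a procedure accepts all these multiphase-recurrent programs and accepts no non-terminating program. Then it runs forever on some non-terminating program.*

*Proof.* By Theorem 1, $P_s\in\mathcal X$ if and only if $s\in\mathit{Halt}$. Likewise, the procedure accepts $P_s$ if and only if $s\in\mathit{Halt}$. If it stopped on every non-terminating $P_s$, it would decide $\mathit{Halt}$. ∎

For instance, $\mathcal X$ may be the class of multiphase-recurrent programs itself. It may be the class of affine-update programs with a lexicographic ranking function in the general sense of Ben-Amram and Genaim (2017, Definition 4.1). It may also be either class enlarged by any sound program transformations. The second part shows that the difficulty persists when the input is promised to be either multiphase-recurrent or non-terminating.

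Splitting the rule of $P_s$ into two binary rules leaves its calls unchanged. Both theorems therefore also apply to a while loop with a conjunctive guard and a free choice between two affine assignments.

Neither the branching nor the unbounded length can be dropped. For one affine-update rule with one body atom, termination itself is decidable over the reals, the rationals and the integers (Tiwari 2004; Braverman 2006; Hosseini et al. 2019). For a given $k$, the existence of a multiphase tuple of length $k$ over $\mathbb R$ is a first-order statement about the reals, hence decidable. It follows that no computable function of the program bounds the length required over $\mathbb R$.

Affine functions can also be combined into a single real-valued level mapping. Call a level mapping *max-affine* if it is the maximum of finitely many affine ones. Lemma 2 gives the same limit for this class, by a simpler argument.

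**Theorem 3.** *From $s$ one can compute an affine-update program $P_s'$, with two rules and an arity independent of $s$, such that over each of the five domains the following are equivalent: $s\in\mathit{Halt}$; $P_s'$ is recurrent with a max-affine level mapping; $P_s'$ is terminating. Hence no decidable class of terminating programs contains all programs that are recurrent with a max-affine level mapping.*

*Proof.* Let $P_s'$ be
$$\begin{aligned}
p(u,x)&\leftarrow x\in K,\ m(x)\ge1,\ u\ge1,\ \ p(u-1,M_0x),\ p(u-1,M_1x).\\
p(u,x)&\leftarrow x\in K,\ m(x)\ge1,\ u\ge0,\ \varphi x\ge0,\ \ p(m(x),M_0x).
\end{aligned}$$

Suppose that $s\in\mathit{Halt}$. With $\epsilon$ and $L$ from (2), put
$$\gamma(x)=\max\Bigl(0,\ \max_{|w|<L}2^{|w|}\bigl(\varphi M_wx+\epsilon\,m(M_wx)\bigr)\Bigr),\qquad f(u,x)=u+\frac4\epsilon\,\gamma(x).$$
The mapping $f$ is max-affine and is non-negative at both ends of every call. By (2), $\gamma(M_ax)\le\gamma(x)/2$ on $K$. So the first rule lowers $f$ by at least $1$. For the second rule, the empty word gives $\gamma(x)\ge\epsilon\,m(x)$. Thus $f$ drops by at least $2\gamma(x)/\epsilon-m(x)\ge1$. Hence $P'_s$ is recurrent with respect to $f$, and it terminates by Lemma 1.

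Suppose that $s\notin\mathit{Halt}$. Choose an integer $k_0\ge1$ with $\Lambda\theta^\ell\le4^{-\ell}$ for all $\ell\ge k_0$. Put $R=k_0+1$, and start from $u=R$ and $x=(R,0,R)$. After $k$ calls the mass is $Rc^k$ and the bonus is $2^{-k}$.

Assume that $u\ge k+k_0$ after $k$ calls, as holds for $k=0$. Let $\ell=k+k_0$, and use the first rule $\ell$ times to apply $M_w$, with $w$ from Lemma 2. Then
$$\pi_s(\hat x)\le4^{-\ell}\le2^{-k-\ell}=\beta(x),$$
so the second rule applies. It sets $u$ to $Rc^{k+\ell}\ge(k+\ell+1)+k_0$. The assumption holds again, and repeating the step gives an infinite chain over $\mathbb N$. ∎

## 4 Related Works

Affine level mappings can be found by linear programming (Sohn and Van Gelder 1991; Podelski and Rybalchenko 2004; Mesnard and Serebrenik 2008). Over the rationals, the same is true of the lexicographic ranking functions of Alias et al. (2010) and of Ben-Amram and Genaim (2014). These require the components preceding the decreasing one to be non-negative. Theorem 2 shows that, for tuples of unrestricted length, decidability cannot survive the removal of this requirement.

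Termination arguments based on eventually negative differences go back to Bradley et al. (2005), and the tuple of Lemma 3 is in that spirit. Bagnara and Mesnard (2013) studied two phases, and Leike and Heizmann (2015) gave templates for any fixed number. For single-path loops, Ben-Amram and Genaim (2017) obtained a polynomial-time test for a given length over the rationals. Ben-Amram et al. (2019) related multiphase functions to the increments of a loop, a viewpoint that guided our construction.

The single-path case has recently been settled. Genaim (2026) decides the existence of a multiphase function of any length for affine updates, and Zhao et al. (2026) prove it coNP-complete for general linear constraints. Karimov et al. (2026) decide termination of single-path loops over the reals. Our result shows that no decidable criterion of comparable strength exists for two paths. Zhao et al. also announce notes on the open problems listed by Ben-Amram et al. (2026). We have not seen these notes, and we claim no priority for the undecidability of the two existence problems taken alone, multiphase and lexicographic.

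Undecidability of termination for loops with branching is well known (Blondel et al. 2001; Tiwari 2004; Ben-Amram et al. 2012). Those results do not provide multiphase level mappings for the terminating instances, which is what Theorem 2 needs. Closer in aim, Monniaux (2026) proves that the existence of convex polyhedral invariants is undecidable for linear systems.

Lemma 2 combines classical devices. These are the encoding of words as numbers (Paterson 1970), equations between infinite words (Ruohonen 1985), and the squared difference as an equality test, as used for probabilistic automata (Blondel and Canterini 2003). To our knowledge, the use of buffers and a decaying bonus to make multiphase recurrence coincide with termination is new.

## 5 Conclusion

Recurrence with one affine level mapping is decidable in polynomial time for CLP(ℝ). We have shown that, once any number of affine level mappings may be combined in phases or by a maximum, no sound test that always halts covers the resulting class. For phases, this happens with a single affine-update rule with two body atoms, even when the input is promised to be either multiphase-recurrent or non-terminating. The arity of our programs is fixed but large, and we leave the least possible arity open.
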